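# A Sharp Regret Trade-off for Separable Online Classifier Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian online ensemble of Bai, Lam and Sclaroff (2015), the weight of each classifier is computed from that classifier's own losses. We ask whether any scheme with this property can be guaranteed to keep up with both the uniform vote and the best classifier. For a fixed even number $m$ of classifiers and $T$ rounds, we show that regret at most $r$ to the uniform vote forces regret at least $(1-o(1))\,T\ln m/(8r)$ to the best classifier, whenever $1\ll r\ll T$. Each weight may be an arbitrary function of its classifier's entire loss history. For $r\ll\sqrt T$, exponential weighting attains the bound, including its constant. Earlier product bounds of this kind concerned rules that depend only on cumulative losses, and unrestricted rules can make the product of the two regrets as small as $O(\sqrt{T\ln T})$. We also locate the closed-form Bayesian ensemble on this trade-off, and show that a single random choice before the first round removes the obstruction.

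## 1. Introduction

An online ensemble is usually judged against two baselines: a uniform vote of its members, and a single good classifier. The first comparison asks whether learning the weights does harm. The second asks whether it helps when one member stands out.

Bai, Lam and Sclaroff (2015) estimate the ensemble weights by the mean of a posterior distribution built from a loss function, and report improvements over both kinds of baseline. All three of their loss functions are sums with one term per classifier, so the posterior factorizes. In their main example, the weight of classifier $i$ after $t$ samples is

$$\frac{\alpha+t}{\beta+\theta\sum_{s\le t}g_i^s},\tag{1}$$

where $g_i^s$ is its loss on sample $s$. A classifier can thus compute its weight without knowing anything about the others. We call a scheme with this property an *own-record rule*.

This paper asks what that convenience costs. The loss and the prior can be chosen with great freedom, so one might hope that some choice never falls much behind the uniform vote and still finds the best classifier quickly. Algorithms that compare classifiers with one another achieve both goals. We show that no own-record rule does, and we determine the optimal compromise.

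The difficulty is that an own-record rule has no parameter that plays the role of a learning rate. It may forget, restart, look for signs of an attack, or hash its record to imitate random noise. Our approach is to feed each weight back into the loss of its own classifier, and to study the mean response to an external input. Low regret to the uniform vote limits the fluctuations of the weights. An inequality of Cramér–Rao type then limits how fast they can respond.

Our contributions are the following.

1. We prove a lower bound on the product of the two regrets for all own-record rules. Its leading constant is sharp for every even $m$.
2. We show that a single weight function with regret $O(\sqrt T)$ on two classifiers has regret $\Omega(\sqrt T\ln m)$ on $m$ classifiers. It therefore misses the minimax rate $\sqrt{T\ln m}$.
3. We show that the rule (1) has logarithmic regret to the uniform vote and linear regret to the best classifier.
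4. We show that the obstruction survives communication within groups of classifiers, but does not survive randomization.

Section 2 reviews earlier work. Section 3 contains the formulation and the main theorems. Section 4 treats the rule (1), Section 5 treats groups and randomization, and Section 6 concludes.

## 2. Related work

The closest work is that of Even-Dar, Kearns, Mansour and Wortman (2008), who introduced the joint study of regret to the best expert and regret to the average. They proved that the product of the two regrets is $\Omega(T)$ for *difference algorithms*. These are algorithms whose weights on two experts are determined by the difference of the cumulative gains. They also gave algorithms outside that class with constant regret to the average and regret $O(\sqrt T\ln T)$ to the best. For fixed $m$, the latter can be reduced to $O(\sqrt{T\ln T})$ (Kapralov and Panigrahy, 2011; Sani, Neu and Lazaric, 2014). Koolen (2013) studies the related trade-off between regrets to individual experts.

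The algorithms that escape the product bound both remember more than cumulative losses and compare experts with one another. Our result shows that memory alone is of no use. Own-record rules and difference algorithms are not nested classes. Our bound allows unrestricted dependence on time and history, and it identifies the factor $\ln m$ and the leading constant.

Other lower bounds for families of algorithms also rely on cumulative losses. Gofer and Mansour (2016) consider weights that are functions of the cumulative loss vector. Gravin, Peres and Sivan (2017) consider exponential weights with fixed, varying or random learning rates. Their adversary alternates losses between two teams of experts, and the coupling in our Lemma 2 is a randomized relative of that device. Their bounds lose a factor for odd $m$, as ours does.

The own-record property is a form of independence of irrelevant alternatives (Luce, 1959): the ratio of two weights is unaffected by the remaining classifiers. It holds for Hedge (Freund and Schapire, 1997), for Prod (Cesa-Bianchi, Mansour and Stoltz, 2007), and for their versions with prescribed learning-rate schedules, windows or discounting. The parameter-free algorithms of Chaudhuri, Freund and Hsu (2009) and Orabona and Pál (2016) instead use the loss of the ensemble in every weight. Theorem 2 shows that their guarantees cannot be obtained by applying a common deterministic weight function to each record separately.

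## 3. Own-Record Ensembles

There are $m\ge2$ weak classifiers and $T$ rounds. In round $t$ the learner chooses weights $\lambda_i^t>0$, and then classifier $i$ incurs a loss $g_i^t\in[0,1]$. The *record* of classifier $i$ at the start of round $t$ is $g_i^{1:t-1}=(g_i^1,\dots,g_i^{t-1})$.

### 3.1 Regret Formulation

Write

$$p_i^t=\frac{\lambda_i^t}{\sum_j\lambda_j^t},\qquad \hat L=\sum_{t=1}^T\sum_{i=1}^m p_i^tg_i^t,\qquad L_i=\sum_{t=1}^Tg_i^t,\qquad \bar L=\frac1m\sum_{i=1}^m L_i.$$

For the zero-one loss, $\hat L$ is the expected number of mistakes when the learner follows a classifier drawn from $p^t$. The deterministic weighted vote makes at most $2\hat L$ mistakes. We use $\hat L$ because no deterministic prediction has sublinear worst-case regret. The two regrets are

$$R_{\rm vote}=\sup\,(\hat L-\bar L),\qquad R_{\rm best}=\sup\,(\hat L-\min_iL_i),$$

with suprema over all loss sequences. Clearly $0\le R_{\rm vote}\le R_{\rm best}$.

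**Assumption 1 (Own-record rule).** There are functions $w_i^t:[0,1]^{t-1}\to(0,\infty)$ such that $\lambda_i^t=w_i^t(g_i^{1:t-1})$.

The functions may depend on $m$ and $T$. We assume no continuity, monotonicity or symmetry.

In the Bayesian scheme of Bai et al. (2015), the posterior is proportional to the prior times $\exp(-\sum_{s<t}\ell(\boldsymbol\lambda;\mathbf g^s))$. If the prior is a product on $(0,\infty)^m$ and $\ell(\boldsymbol\lambda;\mathbf g)=\sum_i\ell_i(\lambda_i;g_i)$, then the posterior mean, when finite, satisfies Assumption 1.

Hedge is one instance. With standard log-normal priors and $\ell_i=\eta g_i\ln\lambda_i$, the posterior mean is $\exp(\frac12-\eta\sum_{s<t}g_i^s)$. Its standard analysis (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2) gives

$$\hat L\le-\frac1\eta\ln\Big(\frac1m\sum_ie^{-\eta L_i}\Big)+\frac{\eta T}8.$$

Taking $\eta=8r/T$, we obtain

$$R_{\rm vote}\le r,\qquad R_{\rm best}\le\frac{T\ln m}{8r}+r.\tag{2}$$

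Our main result is a converse to (2). Let $v=\lfloor m^2/4\rfloor/m^2$, which equals $1/4$ for even $m$.

**Theorem 1.** *Fix $m\ge2$. Consider any sequence of own-record rules with horizons $T\to\infty$ and with $R_{\rm vote}\le r$, where $r\to\infty$ and $r/T\to0$. Then*

$$R_{\rm best}\ge(1-o(1))\,\frac{v\,T\ln m}{2r}.$$

*This holds even if losses are restricted to $\{0,1\}$. In particular, for even $m$ and $1\ll r\ll\sqrt T$, the least possible $R_{\rm best}$ is $(1+o(1))\,T\ln m/(8r)$.*

The last sentence follows from the lower bound and (2). The next two subsections prove the lower bound.

### 3.2 A Feedback Approach

Put

$$\eta=\frac{2r}{vT},\qquad c=\max\{\eta^{1/2},(\eta T)^{-1/2}\}.$$

Then $c\to0$, $\eta/c\to0$ and $c\eta T\to\infty$. We must show that $\liminf\eta R_{\rm best}\ge\ln m$.

Fix constants $A,K>0$, to be chosen later. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $m$ and on the fixed constants, but not on the round or the input. Given centers $a^1,\dots,a^T$, define the clipped log-weights

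$$f_i^t=\max\{-K,\ \min\{K,\ \ln\lambda_i^t-a^t\}\}.$$

> **Algorithm 1: Driving classifier $i$**
>
> **Input:** a sequence $u\in[-A,A]^T$.
>
> **For** $t=1$ **to** $T$: draw $g_i^t\in\{0,1\}$ whose conditional mean, given the past of all classifiers, is
> $$q_i^t=\tfrac12+c\,(f_i^t-u^t).$$

This is a stochastic analogue of parametrizing a monotone map by its resolvent (Minty, 1962). Three comments are in order.

1. For large $T$ we have $q_i^t\in[1/4,3/4]$, so the procedure is well defined.
2. By Assumption 1, $f_i^t$ depends only on the record of classifier $i$. Hence the law $P_{i,u}$ of that record does not depend on how the other classifiers are treated, or on how the draws within a round are coupled.
3. We take $a^t$ to be a median of $\ln\lambda_1^t$ under $P_{1,0}$. This is a valid recursive definition, since that law involves only $a^1,\dots,a^{t-1}$. The same centers are used for every classifier and every input.

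Split the classifiers into sets $S$ and $S'$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $f_S^t$ and $f_{S'}^t$ be the averages of $f_i^t$ over these sets, and put

$$D_t=f_S^t-f_{S'}^t,\qquad\omega_t=\max_if_i^t-\min_if_i^t,\qquad\Gamma_t=\sum_i\Big(p_i^t-\frac1m\Big)f_i^t.$$

**Lemma 1.** *For all weights,*

$$\Gamma_t\ge e^{-\omega_t}\max\Big\{vD_t^2,\ \frac{\omega_t^2}{2m}\Big\}\qquad\text{and}\qquad\Gamma_t\ge\frac{\omega_t}m-\ln m.$$

**Proof.** Drop the index $t$ and let $\psi(s)=\ln(\frac1m\sum_ie^{sf_i})$. The vector $p$ arises from the distribution proportional to $e^{f_i}$ by reweighting with $\exp(\ln\lambda_i-a-f_i)$. Both this factor and $f_i$ are nondecreasing functions of $\lambda_i$. Chebyshev's association inequality gives $\sum_ip_if_i\ge\psi'(1)$, so $\Gamma\ge\psi'(1)-\psi'(0)$.

For $s\in[0,1]$, $\psi''(s)$ is the variance of $f$ under a distribution whose masses are all at least $e^{-\omega}/m$. Thus $\psi''(s)\ge e^{-\omega}\psi''(0)$. The uniform variance $\psi''(0)$ is at least the between-group variance $vD^2$. It is also at least $\omega^2/(2m)$, by considering the two extreme coordinates. Integrating over $s$ gives the first claim.

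For the second, $\psi'(1)\ge\psi(1)-\psi(0)\ge\max_if_i-\ln m$, while $\psi'(0)\le\max_if_i-\omega/m$. ∎

When all classifiers are driven by $u$, define the mean response and the spread around it:

$$F_t(u)=\tfrac12E[f_S^t+f_{S'}^t],\qquad\sigma_t(u)^2=\max_iE\big[(f_i^t-F_t(u))^2\big].$$

Both are determined by the laws $P_{i,u}$ and depend only on $u^{1:t-1}$. The function $F_t$ is a polynomial. We write $\langle x_t\rangle=T^{-1}\sum_{t=1}^Tx_t$, and $\|\cdot\|$ for the Euclidean norm.

**Lemma 2.** *Let $M=2m(A+\ln m)$. Uniformly over $u\in[-A,A]^T$:*

- *(a) $\langle\sigma_t(u)^2\rangle=O(\eta/c)=o(1)$;*
- *(b) $\langle|F_t(u)|\rangle\le M+o(1)$;*
- *(c) $\langle\|\nabla F_t(u)\|\rangle\le(1+o(1))\sqrt{c\eta/2}$.*

**Proof.** If each classifier $i$ is driven by an input $u_i$, under any coupling, then

$$r\ge E[\hat L-\bar L]=c\sum_tE\Big[\Gamma_t-\sum_i\Big(p_i^t-\frac1m\Big)u_i^t\Big].\tag{3}$$

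When all inputs are equal the inner sum vanishes, and

$$\langle E\Gamma_t\rangle\le\frac r{cT}=\frac{v\eta}{2c}.\tag{4}$$

*(a)* Drive all classifiers by $u$, independently. For $j\ne i$,

$$E\omega_t^2\ge E(f_i^t-f_j^t)^2\ge\operatorname{Var}f_i^t+(Ef_i^t-Ef_j^t)^2.$$

Since $F_t$ is a convex combination of the $Ef_j^t$, maximizing over $j$ and $i$ gives $\sigma_t^2\le E\omega_t^2$. Lemma 1 gives $\omega_t^2\le2me^{2K}\Gamma_t$. Now apply (4).

*(b)* Drive classifier 1 by the input $0$ and the others by $u$, independently. The inner sum in (3) has absolute value at most $A$, so $\langle E\Gamma_t\rangle\le A+o(1)$. By Lemma 1, $\langle E\omega_t\rangle\le m(A+\ln m)+o(1)$.

The variable $f_1^t$ has median zero and is independent of $f_2^t$. Hence $E|f_2^t|\le2E|f_2^t-f_1^t|\le2E\omega_t$. The claim follows from (a) and $|F_t(u)|\le E|f_2^t|+\sigma_t(u)$.

*(c)* Drive all classifiers by $u$, with the following coupling. Let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$. Set $g_i^s=\mathbf 1\{U_s<q_i^s\}$ for $i\in S$, and $g_i^s=\mathbf 1\{1-U_s<q_i^s\}$ for $i\in S'$. Let $\xi_s=1$ if $U_s<1/2$, and $\xi_s=-1$ otherwise.

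For a fixed record, the derivative of $\ln P_{i,u}$ with respect to $u^s$ is $-2c\,\zeta_i^s$, where

$$\zeta_i^s=\frac{g_i^s-q_i^s}{2q_i^s(1-q_i^s)}.$$

For $i\in S$, the variables $\zeta_i^s-\xi_s$ are bounded martingale differences. Each is $O(c)$ outside an event of conditional probability $|q_i^s-1/2|=O(c)$, so its second moment is $O(c)$. The same holds for $\zeta_i^s+\xi_s$ when $i\in S'$.

Take a unit vector $x\in\mathbb R^{t-1}$ and let $Z=\sum_{s<t}x_s\xi_s$. Then $EZ=0$, $EZ^2=1$ and $EZ^4\le3$. The score identity behind the Cramér–Rao bound, followed by Cauchy–Schwarz, gives

$$\partial_xEf_i^t=-2c\,E\Big[(f_i^t-F_t)\sum_{s<t}x_s\zeta_i^s\Big]=\mp2c\,E[f_i^tZ]+O(c^{3/2}\sigma_t),$$

with the minus sign on $S$ and the plus sign on $S'$. Therefore

$$\partial_xF_t=-c\,E[D_tZ]+O(c^{3/2}\sigma_t).$$

Since $|D_t|\le\omega_t$, we have $|D_t|\le e^{-\omega_t/2}|D_t|+\omega_t^2/2$. By Lemma 1, Hölder's inequality and $\omega_t\le2K$,

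$$E\big[e^{-\omega_t/2}|D_tZ|\big]\le(E\Gamma_t/v)^{1/2},\qquad E\big[\omega_t^2|Z|\big]\le3^{1/4}\big(E\omega_t^{8/3}\big)^{3/4}=O\big((E\Gamma_t)^{3/4}\big).$$

These bounds hold for every $x$. Averaging over $t$ with Jensen's inequality, (4) and (a), we get

$$\langle\|\nabla F_t\|\rangle\le c\Big(\frac\eta{2c}\Big)^{1/2}+O\Big(c\Big(\frac\eta c\Big)^{3/4}\Big)+O\Big(c^{3/2}\Big(\frac\eta c\Big)^{1/2}\Big).$$

The last two terms are of smaller order than the first, because $\eta/c\to0$ and $c\to0$. ∎

### 3.3 Eliminating Classifiers

We now use the slow response to create regret, by making one classifier at a time fall behind the rest. Lemma 2 controls only averages over time, so a rule could still respond quickly on the few rounds where it recognizes an attack. To prevent this, we hide the attack in a random input shared by all classifiers.

Fix $\delta\in(0,1/4)$ and an integer $n\ge1$. Put $h_l=e^{\delta l}$ for $l\in\mathbb Z$, and $d=(m-1)(2n+1)$. Choose $A>h_n$ with $(1-h_n/A)^{-d}\le e^\delta$, and then choose any $K>0$. The constant $M$ does not depend on $K$.

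Divide time into $N=\lfloor T/B\rfloor$ blocks of length $B=\lfloor\delta/(c\eta)\rfloor$, followed by a remainder. Both $B$ and $N$ tend to infinity.

> **Algorithm 2: Hidden elimination**
>
> 1. Draw $J$ uniformly from $\{0,\dots,N-d\}$. Blocks $J+1,\dots,J+d$ form the *attack*. Divide them into consecutive stages labelled $k=m,m-1,\dots,2$. Label the blocks of each stage $l=-n,\dots,n$.
> 2. Draw an input $u$ that is constant on each block and zero on the remainder. Given $J$, its block values are independent. They are uniform on $[-A,A-2h_n]$ inside the attack and on $[-A,A]$ outside it.
> 3. Let $\rho_k$ equal $2h_l$ on block $l$ of stage $k$, and zero outside stage $k$. For $1\le k\le m$, put $u_k=u+\sum_{j>k}\rho_j$.
> 4. Draw an independent uniform ordering $i_1,\dots,i_m$ of the classifiers. Drive each $i_k$ by $u_k$, independently. For $k\ge2$, stop driving $i_k$ when stage $k$ ends and give it loss 1 for the rest of the attack.
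> 5. After the attack, give every classifier loss 0.

Fix a stage $k$ and a block label $l$. Let $\overline E$ denote expectation under Algorithm 2, combined with averaging over the $B$ rounds $t$ of that block.

**Lemma 3.** *For any nonnegative continuous functions $\chi_1,\dots,\chi_T$ on $[-A,A]^T$ and any $y\in[0,1]$,*

$$\overline E\,\chi_t(u_k+y\rho_k)\le(e^\delta+o(1))\sup_{u'}\,\langle\chi_t(u')\rangle,$$

*where the $o(1)$ term does not depend on $\chi$ or $y$.*

**Proof.** Let $u^*$ have independent uniform values in $[-A,A]$ on all $N$ blocks, and be zero on the remainder. Given $J$, the block values of $u_k+y\rho_k$ are uniform on a sub-box of $[-A,A]^N$ of relative volume $(1-h_n/A)^d\ge e^{-\delta}$. So the conditional expectation of $\chi_t(u_k+y\rho_k)$ is at most $e^\delta E\chi_t(u^*)$.

As $J$ varies, the chosen block runs through $N-d+1$ distinct blocks. The left side is therefore at most

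$$\frac{e^\delta\,T}{(N-d+1)B}\,E\langle\chi_t(u^*)\rangle.$$

Since $T<(N+1)B$ and $N\to\infty$, the claim follows. ∎

**Proof of Theorem 1.** We bound the expected regret to $i_1$ under Algorithm 2. Let $X_t$ be the conditional mean of $\sum_ip_i^tg_i^t-g_{i_1}^t$, given $J$, $u$, the ordering and the past. Then $R_{\rm best}\ge E\sum_tX_t$.

After the attack, $X_t=0$. Before the attack all inputs agree, so the history is independent of the ordering. Averaging $X_t$ over $i_1$ then gives $c\Gamma_t\ge0$. It remains to count the rounds of the attack.

*Step 1: the state in one block.* Consider a round $t$ in block $l$ of stage $k$, and write $h=h_l$. Call $i_1,\dots,i_k$ the survivors. Up to this round, $i_k$ has had input $u_k$, and every other survivor has had input $u_k+\rho_k$. Define

$$\Delta=F_t(u_k+\rho_k)-F_t(u_k),\qquad\varepsilon=\max_{j\le k}|f_{i_j}^t-F_t(u_j)|.$$

Let $\mathcal C$ be the event that $|f_i^t|=K$ for some survivor $i$. Lemma 2(a,b), Lemma 3 and Markov's inequality give

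$$\overline E\,\varepsilon=o(1),\qquad\overline E\,\mathbf 1_{\mathcal C}\le me^\delta M/K+o(1).\tag{5}$$

Using $1-e^{-2\delta}\ge2\delta e^{-2\delta}$, we have

$$\|\rho_k^{1:t-1}\|^2\le\frac{4Bh^2}{1-e^{-2\delta}}\le\frac{2e^{2\delta}h^2}{c\eta}.$$

Also $|\Delta|\le\|\rho_k^{1:t-1}\|\int_0^1\|\nabla F_t(u_k+y\rho_k)\|\,dy$. Lemma 2(c) and Lemma 3 therefore give

$$\overline E\,|\Delta|\le e^{2\delta}h+o(1).\tag{6}$$

*Step 2: the regret in one round.* Let $\pi$ be the share of $i_k$ in the total weight of the survivors. Eliminated classifiers have the largest possible loss, so deleting them and renormalizing cannot increase $X_t$. We have $q_{i_k}^t-q_{i_1}^t\ge c(2h-\Delta-2\varepsilon)$, and $q_{i_j}^t-q_{i_1}^t\ge-2c\varepsilon$ for $j<k$. Thus

$$X_t/c\ge\pi(2h-\Delta)-2\varepsilon.\tag{7}$$

Define

$$Q_k(z)=\frac1{1+(k-1)e^z}\quad(z\in\mathbb R),\qquad G(z)=(2h-z)\,Q_k(\min\{z,2h\})\quad(z\ge0).$$

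The function $Q_k$ is decreasing and $\frac14$-Lipschitz, and it is convex on $[0,\infty)$. On $[0,2h]$, $G$ is a product of nonnegative, decreasing, convex functions. Beyond $2h$ it continues along its tangent. Hence $G$ is convex and decreasing, with $G(0)=2h/k\le h$. We claim that

$$\pi(2h-\Delta)\ge G(|\Delta|)-h\mathbf 1_{\mathcal C}-O(\varepsilon).\tag{8}$$

There are three cases, in each of which $|\Delta|\le2K$.

- Suppose $\Delta\le2h$ and $\mathcal C$ occurs. The left side is nonnegative, while $G(|\Delta|)\le h$.
- Suppose $\Delta\le2h$ and $\mathcal C$ does not occur. No survivor is clipped, so $\pi\ge Q_k(\Delta+2\varepsilon)\ge Q_k(\Delta)-\varepsilon/2$. The product $Q_k(\Delta)(2h-\Delta)$ equals $G(\Delta)$ if $\Delta\ge0$, and exceeds $G(0)$ if $\Delta<0$.
- Suppose $\Delta>2h$. It suffices to show $\pi\le Q_k(2h)+O(\varepsilon)$. If $\varepsilon\ge h$, this follows from $\pi\le\varepsilon/h$. Otherwise $f_{i_j}^t-f_{i_k}^t\ge2h-2\varepsilon>0$ for all $j<k$. Clipping is monotone and 1-Lipschitz, so the unclipped log-weights differ by at least as much. Hence $\pi\le Q_k(2h-2\varepsilon)\le Q_k(2h)+\varepsilon/2$.

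This proves (8). Combining (5)–(8) with Jensen's inequality, and using $e^{2\delta}h_l=h_{l+2}<2h_l$, we obtain

$$\overline E\,X_t/c\ge h_l\Big[(2-e^{2\delta})\,Q_k(h_{l+2})-\frac{me^\delta M}K\Big]-o(1).$$

*Step 3: summation.* Sum over the $d$ blocks of the attack and use $\eta cB\to\delta$. The quantity $\liminf\eta R_{\rm best}$ does not depend on our constants, so we may let $K\to\infty$ and then $n\to\infty$. This gives

$$\liminf\eta R_{\rm best}\ge(2-e^{2\delta})\sum_{k=2}^m\ \sum_{l\in\mathbb Z}\delta\,h_l\,Q_k(h_{l+2}).$$

Since $Q_k$ is decreasing and $h_{l+3}-h_{l+2}=e^{2\delta}(e^\delta-1)h_l$, the inner sum is at least

$$\frac\delta{e^{2\delta}(e^\delta-1)}\int_0^\infty Q_k(z)\,dz=\frac\delta{e^{2\delta}(e^\delta-1)}\,\ln\frac k{k-1}.$$

Letting $\delta\to0$ gives $\liminf\eta R_{\rm best}\ge\sum_{k=2}^m\ln\frac k{k-1}=\ln m$. ∎

The choice of input has a simple interpretation. For Hedge with rate $\eta$, the mean response approximately follows $\dot F=c\eta(u-F)$. An input $2h$ that grows like $e^{c\eta t}$ produces the response $h$, and it makes the Cauchy–Schwarz step in (6) tight. Thus (6) says that, on average, no own-record rule responds to this input faster than Hedge.

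The argument also compares ensembles of different sizes. Call an own-record rule *anonymous* if $w_i^t=w^t$ for all $i$. Such a rule can be applied to any number of classifiers, and we write $R_{\rm vote}(m)$ and $R_{\rm best}(m)$ for its regrets.

**Theorem 2.** *Consider anonymous rules with $R_{\rm vote}(2)\le r$, where $r\to\infty$ and $r/T\to0$. For every fixed $m\ge2$,*

$$R_{\rm best}(m)\ge(1-o(1))\,\frac{T\ln m}{8r}.$$

*In particular, for a constant $C$, the bound $R_{\rm best}(2)\le C\sqrt T$ implies $R_{\rm best}(m)\ge(1-o(1))\sqrt T\ln m/(8C)$.*

**Proof.** For an anonymous rule, the centers, the law $P_{i,u}$ and the functions $F_t$ and $\sigma_t$ depend on neither $i$ nor $m$. Apply Lemma 2 with two classifiers, so that $\eta=8r/T$. Section 3.3 uses the hypothesis on $R_{\rm vote}$ only through that lemma, so it can be run with $m$ classifiers. For the last statement, use $R_{\rm vote}(2)\le R_{\rm best}(2)$. ∎

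Theorem 2 also limits anonymous rules that are tuned to a known even $m$. Suppose such a rule has regret at most $C\sqrt T$ to the $(m/2)$-th best classifier. Giving each of two records to $m/2$ classifiers shows that $R_{\rm best}(2)\le C\sqrt T$. Its regret to the best of the $m$ classifiers is therefore at least of order $\sqrt T\ln m$. So anonymous own-record rules cannot have regret $O(\sqrt{T\ln(2/\epsilon)})$ to the best $\epsilon$-fraction of the classifiers for all $\epsilon$, with a constant independent of $m$.

## 4. A Specific Example

We return to the closed-form weights (1), with $\alpha,\beta,\theta>0$. Put $b=\beta/\theta$.

**Theorem 3.** *For every loss sequence, the rule (1) satisfies*

$$\hat L\le\prod_{i=1}^m(b+L_i)^{1/m}-b+\ln(1+T/b).$$

*Consequently $R_{\rm vote}\le\ln(1+T/b)$. On the other hand, $R_{\rm best}\ge T/6$.*

**Proof.** In a given round, let $z_i$ be $b$ plus the past loss of classifier $i$. Let $H$ and $Y$ be the harmonic and geometric means of the $z_i$, and let primes denote values after the round. Then $p_i=H/(mz_i)$. Using $Y\ge H$ and $\ln(1+x)\ge x/(1+x)$,

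$$Y'-Y\ge Y\ln\frac{Y'}Y\ge\sum_ip_iz_i\ln\Big(1+\frac{g_i}{z_i}\Big)\ge\sum_ip_ig_i-\sum_i\frac{p_ig_i^2}{z_i+g_i}.$$

Since $g_i\le1$, the last sum is at most

$$\sum_i\frac{p_ig_i}{z_i+g_i}=1-\frac H{H'}\le\ln\frac{H'}H.$$

Sum over the rounds. Both means start at $b$, and the final harmonic mean is at most $b+T$. This proves the first claim. The second follows from the inequality of arithmetic and geometric means.

For the third, give classifier 1 loss $1/2$ and all others loss 1 in every round. Then $z_i\le2z_1$, so $p_1\le2/(m+1)\le2/3$. Each round adds regret at least $1/6$. ∎

The closed-form ensemble thus lies at the cautious end of the trade-off, within a logarithmic factor of the bound in Theorem 1. This is consistent with its reliable performance against voting in the experiments of Bai et al. (2015). Theorem 1 shows that no other separable loss or prior can keep logarithmic regret to the vote while reducing $R_{\rm best}$ to $o(T/\ln T)$.

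## 5. Additional Weighting Schemes

We consider two relaxations of Assumption 1. The first lets classifiers share their records within groups.

**Corollary 1.** *For each $k\ge2$ there is $C_k>0$ with the following property. Suppose the classifiers form $k$ groups of equal size, and each weight is a function of the records in its own group. Then, for every $T$,*

$$(1+R_{\rm vote})\,R_{\rm best}\ge C_kT.$$

*The lower bound of Theorem 1 also holds for such rules, with $k$ in place of $m$.*

**Proof.** Give all members of a group the same losses. The total weights of the groups then form an own-record rule for $k$ classifiers, with no larger regrets. This proves the last statement and reduces the first to own-record rules.

Suppose $\epsilon=(1+R_{\rm vote})R_{\rm best}/T\to0$ along a sequence of such rules. The first round alone gives $R_{\rm best}\ge1/2$, so $T\to\infty$. Also $R_{\rm vote}=o(\sqrt T)$, because $R_{\rm vote}\le R_{\rm best}$. Theorem 1 therefore applies with $r=(1+R_{\rm vote})\min\{\epsilon^{-1/2},T^{1/4}\}$. But $rR_{\rm best}/T\le\epsilon^{1/2}\to0$, a contradiction. ∎

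The obstruction thus remains even if each weight sees half of the ensemble.

The second relaxation lets the learner choose an own-record rule at random. Assume $\Lambda=\ln(4mT)\le T$, and put $\tau=\sqrt{\Lambda/(4T)}$. Given a favored classifier $I$, set $\mu_I=1$ and $\mu_i=e^{-2\Lambda}$ for $i\ne I$. Define

$$\lambda_i^t=\mu_i\exp\Big(-\tau\sum_{s<t}(1-1/T)^{t-1-s}g_i^s\Big).\tag{9}$$

The idea of using discounting to protect a baseline is due to Kapralov and Panigrahy (2011). The rates below are known for unrestricted algorithms. What matters here is that (9) is an own-record rule for each $I$.

**Theorem 4.** *For every $I$ and every loss sequence, the rule (9) satisfies*

$$\hat L\le L_I+1,\qquad\hat L\le\min_jL_j+12\sqrt{T\ln(4mT)}.$$

*If $I$ is uniform and independent of the losses, then $E\hat L\le\bar L+1$.*

**Proof.** Let $z_i^t=\ln(\lambda_i^t/(\mu_i\lambda_I^t))$, $W_t=\sum_i\mu_ie^{z_i^t}\ge1$ and $\hat g^t=\sum_ip_i^tg_i^t$. Then $z_I^t=0$, $z_i^1=0$, $|z_i^t|\le\tau T$, and

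$$z_i^{t+1}-z_i^t=\tau(g_I^t-g_i^t)-z_i^t/T.$$

These increments have absolute value at most $2\tau\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\ln\frac{W_{t+1}}{W_t}\le\tau(g_I^t-\hat g^t)+\frac1T\sum_{i\ne I}p_i^t(\Lambda-z_i^t).\tag{10}$$

For $i\ne I$ we have $p_i^t\le e^{z_i^t-2\Lambda}$, and hence $p_i^t(\Lambda-z_i^t)\le e^{-\Lambda}$. Also $\ln W_1\le me^{-2\Lambda}\le1/(4T)$. Summing (10) gives $\tau(\hat L-L_I)\le1/(2T)\le\tau$. This proves the first bound, and averaging over $I$ proves the last.

Now fix $j$. By the log-sum inequality,

$$\sum_ip_i^tz_i^t=\ln W_t+\sum_ip_i^t\ln\frac{p_i^t}{\mu_i}\ge z_j^t-2\Lambda-\ln W_1.$$

Summing (10) with this estimate gives

$$\ln W_{T+1}\le\tau(L_I-\hat L)+3\Lambda+2\ln W_1-\frac1T\sum_tz_j^t.$$

On the other hand,

$$\ln W_{T+1}\ge z_j^{T+1}-2\Lambda=\tau(L_I-L_j)-\frac1T\sum_tz_j^t-2\Lambda.$$

Hence $\tau(\hat L-L_j)\le5\Lambda+2\ln W_1\le6\Lambda$, which is the second bound. ∎

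Theorem 4 explains why the losses in Section 3 have to depend on the rule. For any fixed distribution of loss sequences, some choice of $I$ gives a deterministic own-record rule with expected regret at most 1 to the vote and with $R_{\rm best}=O(\sqrt{T\ln(mT)})$.

## 6. Conclusion

We determined the worst-case cost of computing each ensemble weight from its own classifier's record. For even $m$ and $1\ll r\ll\sqrt T$, allowing regret $r$ to the uniform vote leaves an optimal regret of $(1+o(1))\,T\ln m/(8r)$ to the best classifier. Hedge attains this value, and no separable likelihood, prior or use of history improves on it.

Our asymptotics hold with $m$ fixed, and for odd $m$ Theorem 1 differs from (2) by the factor $1-1/m^2$. We leave open the exact trade-off when $r$ is of order $\sqrt T$, and the question of which overlapping patterns of communication among classifiers remove the obstruction.
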